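# FedProbe: what a server can and cannot do with fresh and stale client updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Methods such as FedVARP and FedStale let clients run plain local SGD and place every correction at the server. We determine the round complexity of this whole design for nonconvex objectives, up to logarithms, when clients take many local steps and the server may schedule their learning rate. The answer is governed by $\Lambda=\min\{L,\sqrt{Q\sigma_g}\}$, where $L$ and $Q$ are the Lipschitz constants of gradients and Hessians and $\sigma_g$ bounds gradient dissimilarity. We show that:
*i)* by subtracting stale updates from fresh ones, a server can optimize as if the objective were $\Lambda$-smooth. For large $L$, full participation and initial gap $B$, it finds an $\epsilon$-stationary point in $\tilde O(BQ^{1/2}\sigma_g^{1/4}\epsilon^{-7/4})$ rounds;
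*ii)* no server does better, even if all clients have identical Hessians, in which case client-side corrections need only $\tilde O(1)$ rounds;
*iii)* for a fixed number of clients, the bounds match for every Hessian dissimilarity and every vector of participation probabilities.

## 1 Introduction

In Federated Averaging (FedAvg), clients take several stochastic gradient steps between communications. With heterogeneous data, these steps drift towards client-specific solutions.

One remedy changes the local iteration, as in DANE [2] and SCAFFOLD [3]. The other leaves clients untouched and improves the server, as in FedOpt [4], FedVARP [5] and FedStale [1]. Rodio and Neglia [1] formalize the second design as FedAvg with a pluggable global update. They favor it because it reaches SCAFFOLD's rates at FedAvg's communication cost, and they optimize one parameter of it, the weight of stale updates.

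This paper optimizes over all servers, and asks:

*1) How few rounds can a server achieve when its clients run plain local SGD?*

*2) When does this match what is achievable by modifying the clients?*

The difficulty is that $K$ local steps depend on the objective far from the broadcast model. A server may recover that information by comparing updates across rounds, so neither lower bounds for averaging nor lower bounds for gradient queries settle the questions.

**Our contributions.**

1) We give FedProbe, a deterministic server whose round complexity is dimension-free and, once $L\ge\sqrt{Q\sigma_g}$, depends on $L$ only logarithmically.

2) We prove a matching lower bound for every randomized server. It holds even when the client objectives differ only by linear functions.

3) We identify the price of unmodified clients as one additive term, paid at the rate of the *most* participating client.

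Section 2 defines the model, Section 3 presents the algorithm, and Section 4 states the results. The appendices contain the proofs.

## 2 Problem Definition and Background

There are $N\ge2$ clients with objectives $F_i:\mathbb R^d\to\mathbb R$. Their average $F$ satisfies $F(0)-\inf F\le B$. The goal is to output, with probability at least $2/3$, a point with $\|\nabla F\|\le\epsilon$.

In each round of a **server-side method**, the server broadcasts a model $w$ and a learning rate $\eta_c\in[0,1/L]$. Every participating client computes

$$w_i^{0}=w,\qquad w_i^{k+1}=w_i^k-\eta_c\nabla F_i(w_i^k,\xi_i^k),\quad k=0,\dots,K-1,$$

and returns $\Delta_i=w-w_i^K$. The broadcasts and the output are arbitrary randomized functions of the past. This is Algorithm 1 of [1], with $\eta_c$ allowed to change between rounds.

In a **general method**, participants exchange arbitrary messages with the server and make $K$ arbitrary adaptive stochastic gradient queries per round.

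Let $T_{\rm srv}$ and $T_{\rm gen}$ be the least numbers of rounds with which methods of each kind succeed on all instances, of all dimensions, that satisfy the assumptions of Section 4. The parameters in those assumptions are known.

## 3 The FedProbe Algorithm

### 3.1 A motivating example

Let $F_i(w)=\frac12w^\top Aw-\langle b_i,w\rangle$ with $A\succeq0$, and let $t=K\eta_c$. For large $K$,

$$\Delta_i(w+v)-\Delta_i(w)\approx(I-e^{-tA})v .$$

The drift caused by $b_i$ cancels between the fresh update and the stale one, so the server learns $e^{-tA}v$. The sum of $te^{-tA}$ over logarithmically many dyadic times $t\le1/\lambda$ is spectrally equivalent to $(A+\lambda I)^{-1}$.

For a non-quadratic objective, a client drifts by about $\sigma_gt$, and its Hessian changes by about $Q\sigma_gt$. This is below the resolution $1/t$ when $1/t\gtrsim\sqrt{Q\sigma_g}$. Our theorems show that this heuristic threshold is the true one.

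### 3.2 Newton steps from fresh and stale updates

Let client 1 be the most participating client. In a *call*, the server repeats a broadcast until client 1 answers. In a *poll*, it repeats a broadcast until every client has answered. With a tiny learning rate, these give gradients of $F_1$ and of $F$.

**Algorithm 1 (FedProbe).** Use units in which $Q=\epsilon=1$. Let $\delta$ be the Hessian dissimilarity and $\epsilon_0=10^{-3}$.

1. Set $x=z=0$ and poll at $z$.
2. If $\delta\|x-z\|>\epsilon_0/4$, set $z=x$ and poll again.
3. Estimate $g\approx\nabla F_1(x)+[\nabla F(z)-\nabla F_1(z)]$. If $\|g\|\le1/2$, return $x$.
4. Set $\nu=100\sqrt{\|g\|}$. Let $H=\nabla^2F_1(x)$ if $\delta\le1$, and $H=\nabla^2F(x)$ otherwise.
5. Try to solve $(H+\nu I)s=-g$ from differences of updates (Lemma 4). Move to $x+s$, or to the point of lower objective that the solver finds instead. Go to step 2.

If $L<\sqrt{Q\epsilon}$, steps 4 and 5 are replaced by $x\leftarrow x-g/L$.

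**Requirements.** Clients keep no state and send one vector per round. No Hessian is formed.

### 3.3 Comparison to related work

**Analyses of local SGD** [6, 7, 8] use Hessian similarity or third-order smoothness to sharpen the rate of averaging. Khaled et al. [9] study particular outer optimizers with identically distributed data. The lower bounds for FedAvg in [3, 6] fix the aggregation rule. Charles and Konečný [10] show that local steps precondition quadratics while distorting the objective. We know of no matching bounds for arbitrary servers.

**Similarity-based methods** [2, 11, 12] have a client solve a modified problem. We borrow preconditioning by one client's Hessian from DiSCO [11], and the separate accounting of two oracles from sliding [12]. We also use gradient-regularized Newton steps [13], the "convex until proven guilty" principle [14], and the comparison of two nearby trajectories [15]. The new step is to obtain the preconditioner from drifting, uncorrected trajectories.

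**Lower bounds.** Patel et al. [16] prove a $\delta B/\epsilon^2$ round bound for zero-respecting methods. The centralized $\epsilon^{-7/4}$ bound is due to Zhou for deterministic methods (see [17]) and to Zhang et al. [17] for randomized ones. We adapt their cascade of quadratic blocks, with positive forcing as in [17]. We also use the even–odd split of [18], random rotations [19] and rare-event oracles [20]. The new device is a coordinate along which the client's own drift switches the cascade off.

## 4 Convergence Analysis

**Assumption 1 (Smoothness).** Each $F_i$ is $C^2$, with $L$-Lipschitz gradient and $Q$-Lipschitz Hessian, where $Q\in(0,\infty]$.

**Assumption 2 (Noise).** Stochastic gradients use fresh independent samples, are unbiased, and have variance at most $\sigma^2$, where $\sigma>0$.

**Assumption 3 (Heterogeneity).** Everywhere, $\|\nabla F_i-\nabla F\|\le\sigma_g$ and $\|\nabla^2F_i-\nabla^2F\|\le\delta$.

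**Assumption 4 (Participation).** Client $i$ participates with probability $p_i>0$, independently across clients and rounds.

Define

$$\Lambda=\min\{L,\sqrt{Q\sigma_g}\},\qquad R(\lambda)=\min\Big\{\frac{\lambda B}{\epsilon^2},\ \frac{\lambda^{1/2}Q^{1/4}B}{\epsilon^{7/4}}\Big\},$$

with $R(0)=0$. A central difference of $\nabla(F_i-F)$ gives $\|\nabla^2F_i-\nabla^2F\|\le\sigma_g/r+Qr$ for every $r>0$. We may therefore assume $\delta\le2\Lambda$. The choice $Q=\infty$, $\delta=2L$ recovers the assumptions of [1] for $C^2$ objectives.

Let $\mu_0=\min\{L,\sqrt{Q\epsilon}\}$. We work in the regime

$$\sigma_g\ge C_*\epsilon,\qquad B\ge C_*\epsilon^2/\mu_0, \tag{1}$$

for a large constant $C_*$. It holds for all small $\epsilon$. Put $Z=N+L/\mu_0+(\sigma+\sigma_g)/\epsilon+B\mu_0/\epsilon^2$.

**Theorem 1 (Convergence of FedProbe, upper bound).** There is an absolute constant $C$ such that, for all $K\ge Z^C$,

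$$T_{\rm srv}\le C(\log Z)^C\Big(\underbrace{\frac{R(\Lambda)}{p_{\max}}}_{\text{unmodified clients}}+\underbrace{\frac{1+R(\delta)}{p_{\min}}}_{\text{refreshing stale updates}}\Big).$$

Both terms are necessary.

**Theorem 2 (Lower bound).** Let $K\ge1$, and let $\pi=1-\prod_i(1-p_i)\le Np_{\max}$.

(a) There is an absolute constant $c>0$ such that, even for $\delta=0$,

$$T_{\rm srv}\ge\frac{c\,R(\Lambda)}{\pi\,\log\big(KZ(1+\epsilon/\sigma)\big)}.$$

This remains true if the server gives each client its own starting point and its own sequence of step sizes in $[0,1/L]$, and sees all local iterates.

(b) With $c_N>0$ and $C_*$ depending only on $N$, we have $T_{\rm gen}\ge c_N(1+R(\delta))/p_{\min}$.

Below, $K\ge Z^C$ for a large enough $C$, and $\tilde\Theta$ hides powers of the logarithm in (a).

**Corollary 3 (Full participation).** If all $p_i=1$, then $T_{\rm srv}=\tilde\Theta(R(\Lambda))$ for all $N$ and $\delta$. In particular,

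$$T_{\rm srv}=\tilde\Theta\Big(\frac{LB}{\epsilon^2}\Big)\ \text{ if }Q=\infty,\qquad T_{\rm srv}=\tilde\Theta\Big(\frac{BQ^{1/2}\sigma_g^{1/4}}{\epsilon^{7/4}}\Big)\ \text{ if }L\ge\sqrt{Q\sigma_g}.$$

**Corollary 4 (Heterogeneous participation).** For fixed $N$,

$$T_{\rm gen}=\tilde\Theta\Big(\frac{1+R(\delta)}{p_{\min}}\Big),\qquad T_{\rm srv}=\tilde\Theta\Big(T_{\rm gen}+\frac{R(\Lambda)}{p_{\max}}\Big).$$

Both corollaries follow from the theorems. For the upper bound on $T_{\rm gen}$, let client 1 execute in one round everything FedProbe does between two polls.

### 4.1 When should clients be modified?

*Guideline A: Under full participation, modifying clients gives more than a polylogarithmic worst-case gain exactly when $\delta\ll\Lambda$.* At $\delta=0$ it reduces $R(\Lambda)$ rounds to $\tilde O(1)$. Without a similarity assumption, unmodified clients are already minimax optimal up to logarithms.

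*Guideline B: Participation heterogeneity reduces this gain.* For fixed $N$ and $\delta\ge\sqrt{Q\epsilon}$,

$$\frac{T_{\rm srv}}{T_{\rm gen}}=\tilde\Theta\Big(1+\frac{p_{\min}}{p_{\max}}\sqrt{\frac\Lambda\delta}\Big).$$

## 5 Conclusion

Stale updates let a server turn drifting local steps into second-order information down to the curvature scale $\sqrt{Q\sigma_g}$, and no server can go further.

These results concern rounds only. FedProbe needs a large polynomial $K$ and is not proposed as a practical method. The lower bounds use high dimension and a specially designed oracle satisfying Assumption 2. The sharp dependence on small $K$, on $N$ under partial participation, and the case of exact gradients remain open.

## Appendix A. FedProbe, Upper Bound

### A.1 Preliminaries

Suppose first that $L\ge\sqrt{Q\epsilon}$. Replacing $F_i$ by $Q^{1/2}\epsilon^{-3/2}F_i(\sqrt{\epsilon/Q}\,\cdot)$ gives $Q=\epsilon=1$ and $L,\sigma_g,B\ge1$. Then $R(\lambda)=B\min\{\lambda,\sqrt\lambda\}$.

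Here $\tilde O$ hides powers of $\log Z$. An error is *negligible* if, for any fixed $k$, it can be made at most $Z^{-k}$ by increasing $K$ polynomially and iteration counts by constant factors. Our routines are nested to bounded depth, and each amplifies errors only polynomially. Their tolerances can thus be chosen from the outermost routine inwards.

A local run *lasts* $K\eta_c$. The server can continue a run by broadcasting its endpoint, and so can observe one trajectory at several times.

**Lemma 1 (Local SGD is nearly a gradient flow).** Consider consecutive runs of client $i$, with prescribed durations summing to at most 1. For $K\ge{\rm poly}(Z/\theta)$, the following holds with probability at least $1-\theta$. There is a piecewise linear curve $X$ from the same starting point, within $\theta$ of the iterates at the corresponding times, with

$$\|X'+\nabla F_i(X)\|\le\theta(1+\|X'\|). \tag{2}$$

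*Proof.* Let $M_k$ be the sum of the first $k$ noise vectors, weighted by their step sizes. It is a martingale with second moment at most $\sigma^2/K$. Kolmogorov's inequality gives $\max_k\|M_k\|\le\sigma/\sqrt{K\theta}$ with probability at least $1-\theta$.

Let $X$ interpolate the points $w^k+M_k$. On the $k$-th interval, $X'=-\nabla F_i(w^k)$ and $\|X-w^k\|\le\|M_k\|+\|X'\|/K$. Now apply $L$-smoothness. ∎

We use polynomially many runs, so we may assume that these events all hold, at a cost of $1/10$ in probability.

For a run from $y$ lasting $t\le1/(4L)$, Lemma 1 gives

$$\Delta_i/t=\nabla F_i(y)+O\big((Lt+\theta/t)(1+\|\nabla F_i(y)\|)\big).$$

Gradients of polynomial size are therefore available with negligible error. Since Hessians are 1-Lipschitz, finite differences give Hessian–vector products with negligible error relative to the norm of the vector. A product with $\nabla^2F_1$ costs two calls, and one with $\nabla^2F$ costs two polls.

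Fix an iterate $x$ with $F(x)\le F(0)+1$, so that $\|\nabla F(x)\|^2\le2L(B+1)$. Write $A=\nabla^2F_1(x)$. In step 5 of Algorithm 1,

$$\|g-\nabla F(x)\|\le\epsilon_0/2,\quad \|H-\nabla^2F(x)\|\le1,\quad \|H-A\|\le\delta,\quad \nu\ge70 .$$

Call $y$ a **descent point** if $F(y)\le F(x)-\max\{1,\|y-x\|\}$. Suppose a unit vector $u$ satisfies

$$u^\top Hu\le-5\quad\text{or}\quad u^\top Au\le-(\delta+5). \tag{3}$$

Choose its sign so that $\langle g,u\rangle\le0$. Then $F(x+u)-F(x)\le\epsilon_0-2+\frac16$, so $x+u$ is a descent point.

An **$a$-solver** for a symmetric matrix $M$ takes a vector $q$. It returns either a descent point or a vector $y$ for which $\|(M+aI)y-q\|/\|q\|$ is negligible.

### A.2 Supporting Lemmas

**Lemma 2 (A solver from differences of updates).** For some $\lambda$ with $\nu+8\delta\le\lambda=\tilde O(\Lambda+\nu)$, there is a $\lambda$-solver for $A$ that uses $\tilde O(1)$ calls.

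*Proof.* If $L\le\sqrt{\sigma_g}$, take $\lambda=\nu+8\delta+2L$. The correction $q/\lambda$ halves the residual, and we iterate.

Otherwise, fix a large constant $C_1$ and a small constant $\kappa\le1/100$. Set

$$r=\sqrt{\sigma_g}+\nu,\qquad t_*=\frac{\kappa}{r(1+\ln L)},\qquad\lambda=\frac{C_1}{t_*}.$$

Since $\|\nabla F_1(x)\|\le\sigma_g+\nu^2\le r^2$ and $\delta\le2\sqrt{\sigma_g}$, we have

$$\frac r{t_*}\ge100\max\{\sigma_g,\|\nabla F_1(x)\|,r^2\},\qquad\frac1{20t_*}\ge\delta+5. \tag{4}$$

Let $t_j=2^{-j}/\lambda$, from $j=0$ to the first index with $t_j\le1/L$. Take an inverse polynomial $h\le1$ such that $F_1$ varies by at most 1 within distance $h$ of $x$. Put $v=hq/\|q\|$.

Run client 1 from $x$ and from $x+v$ for time $t_*$, observing both trajectories at the times $t_j$. Then proceed as follows.

1. If an endpoint is at distance at least $r$ from $x$, return it.
2. Otherwise, estimate the Rayleigh quotient of $A$ at each endpoint minus $x$, and at the difference of the endpoints, skipping zero vectors. If an estimate is below $-1/(15t_*)$, return the descent point given by (3) and (4).
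3. Otherwise, form $p=\sum_jt_j\,u(t_j)$, where $u$ is the second trajectory minus the first.

We show that rule 1 returns a descent point and that, under rule 3,

$$\|v-(A+\lambda I)p/11\|\le0.99h,\qquad \|p\|=O(h/\lambda). \tag{5}$$

Rescaling $p$ and repeating $O(\log Z)$ times on the residual then proves the lemma. We work with the curves of Lemma 1, for $\theta$ negligible compared with $h$.

*Long curves.* By (2), $\frac d{dt}F_1(X)\le-\frac12\|X'\|^2+\theta$. Suppose one curve has length $l\ge r/2$, and let $y$ be its observed endpoint. Cauchy–Schwarz and (4) give

$$F_1(y)-F_1(x)\le-\frac{l^2}{2t_*}+3+l\le-\frac{l^2}{3t_*},$$

where $3+l$ covers the perturbations at the two ends. Also $\|y-x\|\le2l$, and $F-F_1$ is $\sigma_g$-Lipschitz. Hence $F(y)-F(x)\le-l^2/(6t_*)\le-2l$, and $y$ is a descent point. This justifies rule 1.

If $l\ge r/2$ but $\|y-x\|<r$, Taylor's theorem gives

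$$\tfrac12(y-x)^\top A(y-x)\le-\frac{r^2}{12t_*}+r\|\nabla F_1(x)\|+\frac{r^3}6\le-\frac{r^2}{20t_*},$$

so rule 2 applies.

*Short curves.* Now both curves stay within distance $r$ of $x$. Let $m=\sup_{t\le t_*}\|u(t)\|\ge h$. The Hessian stays within $r$ of $A$ on that ball, so $u'=-Au+f$ with $\|f\|\le2rm$.

Let $\Pi_+$ project onto the eigenvalues of $A$ that are at least $-1/t_*$, and let $\Pi_-=I-\Pi_+$. Integrate forwards on the first subspace and backwards on the second. This gives

$$u(t)=e^{-tA}\hat v+E(t),\qquad \hat v=\Pi_+v+e^{t_*A}\Pi_-u(t_*),$$

$$E(t)=\int_0^te^{-(t-s)A}\Pi_+f(s)\,ds-\int_t^{t_*}e^{(s-t)A}\Pi_-f(s)\,ds .$$

At lag $s\le t_*$, both kernels have norm at most $e$. After multiplication by $A$, they have norm at most $e\min\{L,1/s\}$. Since $\int_0^{t_*}\min\{L,1/s\}\,ds\le1+\ln L$,

$$\|E(t)\|+t_*\|AE(t)\|\le17\kappa m. \tag{6}$$

For small $\kappa$, it follows that $m\le2(3h+\|u(t_*)\|)$.

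Suppose $\|u(t_*)\|\ge100h$, and let $u_+=\Pi_+u(t_*)$. Both $\|u_+\|$ and $t_*\|Au_+\|$ are at most $eh+17\kappa m\le\|u(t_*)\|/10$. Therefore

$$u(t_*)^\top Au(t_*)\le(0.01-0.99)\|u(t_*)\|^2/t_*,$$

and rule 2 applies.

Under rule 3 we thus have $m\le206h$, $\|e^{-t_*A}\hat v\|\le103h$ and $\|\hat v-v\|=\|E(0)\|=O(\kappa h)$. Using (6) and $\sum_jt_j\le2/\lambda$,

$$(A+\lambda I)p=\Psi(A)\hat v+O(\kappa h),\qquad\Psi(\mu)=(\mu+\lambda)\sum_jt_je^{-t_j\mu}.$$

For $\mu\in[-\lambda/2,L]$, put $y_j=t_j(\mu+\lambda)$. Then $\Psi(\mu)=\sum_jy_je^{-y_j}e^{t_j\lambda}$. The $y_j$ halve with $j$, and one of them lies in $[1/2,2]$. Since $ye^{-y}\le\min\{y,1/y\}$, we get $1/4\le\Psi(\mu)\le4e<11$.

For $\mu<-\lambda/2$ and $C_1$ large,

$$|1-\Psi(\mu)/11|\,e^{t_*\mu}\le\sup_{y\ge1/2}(1+ye^y)e^{-C_1y}\le10^{-5}.$$

Combining the two spectral ranges,

$$\|v-(A+\lambda I)p/11\|\le\big(1-\tfrac1{44}+103\cdot10^{-5}+O(\kappa)\big)h .$$

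Together with $\|p\|\le2m/\lambda$, this gives (5) for small $\kappa$. ∎

**Lemma 3 (Lowering the shift).** Let $(M,a)$ be $(H,\nu)$ or $(A,\nu+8\delta)$, and let $a\le b\le{\rm poly}(Z)$. An $a$-solver for $M$ can be built from $\tilde O(\sqrt{b/a})$ uses of a $b$-solver and as many products with $M$. Its solutions satisfy $y^\top My\ge-\frac a2\|y\|^2$, and hence $\|y\|\le3\|q\|/a$.

*Proof.* Suppose first that $M\succeq-\frac a2I$. Then $Y=(b-a/2)(M+bI)^{-1}$ has spectrum in $(0,1]$. With $\gamma=(b-a)/(b-a/2)$,

$$(M+aI)^{-1}=(M+bI)^{-1}(I-\gamma Y)^{-1},\qquad (I-\gamma Y)^{-1}=\frac{I+2\sum_{k\ge1}\omega^kT_k(Y)}{\sqrt{1-\gamma^2}}.$$

Here $T_k$ is the Chebyshev polynomial and $\omega=\gamma/(1+\sqrt{1-\gamma^2})\le(1+\sqrt{a/2b})^{-1}$. So $\tilde O(\sqrt{b/a})$ terms suffice.

Compute $q'\approx(I-\gamma Y)^{-1}q$ by the three-term recurrence, and obtain $y$ by applying the $b$-solver to $q'$. Errors propagate through Chebyshev polynomials of the second kind, whose norms at $Y$ are at most $k+1$. They therefore remain negligible.

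For general $M$, run the same procedure, stopping if a descent point appears. Let $\mathcal V$ be the span of all inputs and outputs of the $b$-solver. Estimate the compression $M_{\mathcal V}$ of $M$ to $\mathcal V$, using $\dim\mathcal V$ products. If the estimate has an eigenvalue below $-0.4a$, then (3) gives a descent point.

Otherwise $M_{\mathcal V}\succeq-\frac a2I$. Projecting each residual onto $\mathcal V$ shows that the computation was also a valid run for $M_{\mathcal V}$. So the component of $(M+aI)y-q$ in $\mathcal V$ is negligible. Its orthogonal component equals that of $(M+bI)y-q'$, which is negligible because $\|q'\|=O(b/a)\|q\|$. The curvature bound holds since $y\in\mathcal V$. ∎

**Lemma 4 (Newton system).** There is a $\nu$-solver for $H$, with the guarantees of Lemma 3, that uses $\tilde O(\sqrt\Lambda)$ calls and $\tilde O(1+\sqrt\delta)$ products with $H$.

*Proof.* Let $b=\nu+8\delta$. Lemmas 2 and 3 give a $b$-solver for $A$ that uses $\tilde O(\sqrt{\lambda/b})$ calls. Its solution satisfies $\|(H-A)y\|\le3\delta\|q\|/b\le\frac38\|q\|$, so $\|q-(H+bI)y\|\le\|q\|/2$. Iterating $O(\log Z)$ times gives a $b$-solver for $H$.

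Now apply Lemma 3 to $H$. The totals are $\tilde O(\sqrt{\lambda/\nu})$ calls and $\tilde O(\sqrt{b/\nu})$ products with $H$. ∎

### A.3 Proof of Theorem 1

Let $G=\|g\|>1/2$. A Newton step satisfies $(H+\nu I)s=-g'$ with $\|g'-\nabla F(x)\|\le\epsilon_0$. It also satisfies $\|s\|\le3\nu/10^4$ and $\langle g',s\rangle+\frac12s^\top Hs\le-\frac34\nu\|s\|^2$. Taylor's theorem gives

$$F(x+s)-F(x)\le\epsilon_0\|s\|-\frac\nu2\|s\|^2\le-\frac\nu4\|s\|^2+\frac{\epsilon_0^2}\nu, \tag{7}$$

and the next value of $G$ is at most $2\nu\|s\|+2\epsilon_0$.

Call a Newton step *short* if $\nu\|s\|\le G/8$. A short step at least halves $G$. Any other Newton step has $\frac\nu4\|s\|^2\ge G^{3/2}/25600\ge10^{-5}$, and a descent point lowers $F$ by at least 1.

Group the steps into blocks, each consisting of consecutive short steps followed by one other step or by termination. Within a block, $\nu$ decreases by a factor $\sqrt2$ or more per step and stays above 70. The terms $\epsilon_0^2/\nu$ of a block therefore sum to less than $10^{-7}$.

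It follows by induction that $F\le F(0)+1$ at all iterates, and that there are $O(B)$ blocks. As $G$ is polynomially bounded, each block has $O(\log Z)$ steps. The algorithm thus stops after $\tilde O(B)$ steps, at a point with $\|\nabla F\|\le1$.

Summing the decreases gives $\sum\|s\|^2=O(B)$ over Newton steps, and total length $O(B)$ for moves to descent points. By Cauchy–Schwarz, the whole path has length $\tilde O(B)$. Steps 1 and 2 therefore make $\tilde O(1+B\min\{1,\delta\})$ polls. Products with $H$ need polls only if $\delta>1$. By Lemma 4, the totals are $\tilde O(R(\Lambda))$ calls and $\tilde O(1+R(\delta))$ polls.

If $L<\sqrt{Q\epsilon}$, then $\Lambda=L$, and we use units with $L=\epsilon=1$. The step $s=-g$ lowers $F$ by at least $\|g\|^2/4\ge\|s\|/8$. There are $O(B)$ steps, of total length $O(B)$, and the same totals follow.

A call takes $1/p_{\max}$ rounds in expectation, and a poll takes $O(\log N/p_{\min})$. Markov's inequality completes the proof. ∎

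## Appendix B. Lower Bound

### B.1 A cascade that can be switched off

Fix a smooth nondecreasing $\psi$ with $\psi=0$ on $(-\infty,0]$, $\psi=1$ on $[1,\infty)$ and $\psi'>0$ on $(0,1)$. Let

$$\varphi(t)=2+\arctan t,\qquad S(t)=\int_0^t(1-\psi(s-1))\,ds,\qquad m_0=e^{-9}/3,\qquad c_0=m_0/8 .$$

Take integers $J\ge1$ and $n\ge n_0$, where $n_0$ is a large constant, and set $\lambda=n^2$. The variable is $u=(y^1,z_1,\dots,y^J,z_J)$, with $y^j\in\mathbb R^{3n}$ and $z_j\in\mathbb R$.

Let $\mathbf b,\mathbf c\in\mathbb R^{3n}$ be the indicators of the first and last thirds, divided by $\sqrt n$. Put $\alpha_j=\langle\mathbf b,y^j\rangle$ and $\beta_j=\langle\mathbf c,y^j\rangle$. For a large constant $C_0$, define

$$\Gamma_j=\big[1-\psi(z_j-1)\big]\Big[1-\psi\Big(\sum_{k<j}\big(1-\psi(z_k-3)\big)^2\Big)\Big],$$

$$V=-C_0\sum_j\psi(z_j/6)-\sum_j\Gamma_j\big[\varphi(\alpha_j)+4\psi(4\beta_j/m_0)\varphi(z_j)\big].$$

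Let $E_+$ and $E_-$ be the sums of $(y^j_k-y^j_{k+1})^2$ over all $j$ and over even and odd $k<3n$, respectively. For $\tau\in[-1,1]$, set

$$S_\pm=\lambda^3S(E_\pm/\lambda^2),\qquad W_\tau=V+\tfrac{1+\tau}2S_++\tfrac{1-\tau}2S_- .$$

Order the coordinates into $\ell_*=J(n+3)$ *levels*. Block $j$ contributes, in order, the first third of $y^j$, each of its $n$ middle coordinates separately, its last third, and $z_j$. Level $\ell$ is a *barrier* for a function if its gradient is supported on levels $\le\ell$ whenever $u$ is.

Below, $C$ denotes absolute constants, and derivatives are measured in operator norm.

**Lemma 5 (Properties of the cascade).**

(i) $-CJ\le V\le0$, $\|\nabla V\|\le C\sqrt J$, and $\|\nabla^2V\|,\|\nabla^3V\|\le C$. Also $\|\nabla^kS_\pm\|\le C\lambda^{3-k}$ for $0\le k\le3$.

(ii) If $u$ is supported on levels $\le\ell$, then $\nabla W_\tau(u)$ is supported on levels $\le\ell+1$. For each sign, any five consecutive levels contain a barrier common to all functions $V+\gamma S_\pm$, $\gamma\in\mathbb R$.

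(iii) If $z_J<4$, then $\|u+\nabla W_0(u)\|>c_0$.

*Proof.* (i) On the support of $\Gamma_j$, we have $z_j\le2$ and $z_k\ge3$ for all $k<j$. These supports are disjoint, so only one gated term matters near any point.

The second factor of $\Gamma_j$ is the radial function $1-\psi(\|\cdot\|^2)$ composed with a coordinatewise map. Both have dimension-free bounds on their derivatives. The first sum in $V$ is separable. Finally, $S_\pm$ is $\lambda^3$ times the radial function $S(\|\cdot\|^2)$, which is constant outside a ball, composed with a linear map of norm at most $\sqrt2/\lambda$.

(ii) Suppose level $\ell+1$ lies in block $j$. Then $z_j=0$, so all later gates vanish nearby. The middle coordinates do not appear in $V$. If $\beta_j=0$, the derivatives of $V$ in $z_j$ and in the last third of $y^j$ vanish, because $\psi(0)=\psi'(0)=0$. The functions $S_\pm$ couple only neighboring coordinates. This proves the first claim.

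If levels $\ell$ and $\ell+1$ are joined by the edge $(k,k+1)$, where $n\le k\le2n$, then only that edge reaches level $\ell+1$. So $\ell$ is a barrier for the opposite parity. These edges alternate in parity, and only the last two levels of a block have no such edge. This proves the second claim.

(iii) Let $j$ be the first index with $z_j<4$. If $z_j\ge1$, the $z_j$-component of $u+\nabla W_0$ is at most $4-\frac{C_0}6\min_{[1/6,2/3]}\psi'+C$, with $C$ independent of $C_0$. This is at most $-1$ for large $C_0$.

Now let $z_j<1$. Then $\Gamma_j=1$, $\nabla\Gamma_j=0$, and the other gates vanish nearby. Suppose $\|u+\nabla W_0\|\le c_0$. Since $\langle y,\nabla_yS_\pm\rangle\ge0$ and $\|\nabla_yV\|\le C$, we get $\|y\|\le C$. For $n\ge n_0$ this gives $E_\pm\le\lambda^2$, where $S$ is the identity. With $\mathcal L$ the path Laplacian and $\mathcal G=(I+\lambda\mathcal L)^{-1}$,

$$y^j=\mathcal G(a\mathbf b+a'\mathbf c+\mathbf e),\qquad a=\frac1{1+\alpha_j^2},\quad a'\ge0,\quad\|\mathbf e\|\le c_0 .$$

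Let $v=\sqrt n\,\mathcal G\mathbf b$. The maximum principle gives $0\le v\le1$. Also $\sum_kv_k=n$, and

$$\lambda(v_k-v_{k+1})=\sum_{l\le k}(\mathbf 1_{l\le n}-v_l)=\sum_{l>k}(v_l-\mathbf 1_{l\le n}).$$

The first sum is nonnegative for $k\le n$, and the second for $k\ge n$. So $v$ is nonincreasing, $v_1\ge1/3$, and $v_k\le(1+3/n)v_{k+1}$. Every entry of $v$ is thus at least $m_0$. Hence $\mathbf c^\top\mathcal G\mathbf b\ge m_0$ and, by reflection, $\mathbf c^\top\mathcal G\mathbf c\ge m_0$. As $\|\mathcal G\|\le1$,

$$\beta_j\ge m_0(a+a')-c_0,\qquad|\alpha_j|\le a+a'+c_0 .$$

If $\beta_j<m_0/4$, then $a+a'<3/8$ and $|\alpha_j|\le1/2$. This forces $a\ge4/5$, which is impossible. So $\beta_j\ge m_0/4$. The $z_j$-component is then at most $z_j-4/(1+z_j^2)\le-1$, a contradiction. ∎

**Rotation.** Let $U\in\mathbb R^{d\times D}$, with $D=J(3n+1)$, be a uniformly random matrix with orthonormal columns. Let $\rho$ be a large constant times $J+\lambda^3$, and define

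$$\chi(x)=1-\psi(\|x\|^2/\rho^2-1),\qquad h_\tau(x)=\tfrac12\|x\|^2+\chi(x)W_\tau(U^\top x).$$

Since $\|\nabla^k\chi\|\le C\rho^{-k}$, multiplication by $\chi$ preserves the bounds in Lemma 5(i). For $\|x\|\ge\rho$, the quadratic term dominates the gradient. By Lemma 5(iii),

$$\|\nabla h_0(x)\|\le c_0\ \Longrightarrow\ \|x\|\le\rho\ \text{ and }\ z_J(U^\top x)\ge4. \tag{8}$$

**Instance (a).** Add a scalar variable $s$, and set

$$\tau(s)=\psi(s/\lambda-1)-\psi(-s/\lambda-1),\qquad F(x,s)=h_{\tau(s)}(x)+\tfrac12C_2\lambda s^2,$$

$$F_i=F-4C_2\gamma_i\lambda^2s,\qquad\gamma_i\in\{\pm1,\pm2\},\quad\sum_i\gamma_i=0 .$$

We have $\partial_sF=C_2\lambda s+\frac12\tau'\chi(S_+-S_-)$. The last term vanishes unless $\lambda<|s|<2\lambda$. Choose the constant $C_2$ so that its magnitude is at most $(C_2-1)\lambda^2$.

Then $|\partial_sF|\ge1$ for $|s|\ge\lambda$, while $\tau=0$ for $|s|\le\lambda$. So (8) also holds for $F$. The clients differ by linear functions, and $\delta=0$.

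**Instance (b).** Let client $N$ have probability $p_{\min}$, and set

$$F_N=\tfrac12\|x\|^2+\chi\big(V+\tfrac N2S_-\big),\qquad F_i=\tfrac12\|x\|^2+\chi\big(V+\tfrac N{2(N-1)}S_+\big)\quad(i<N),$$

with $V$ and $S_\pm$ evaluated at $U^\top x$. The average is $h_0$.

In both instances, with constants that may depend on $N$ in (b),

$$\|\nabla^2F_i\|\le C\lambda,\quad\|\nabla^3F_i\|\le C,\quad\|\nabla F_i-\nabla F\|\le C\lambda^2,\quad F(0)-\inf F\le CJ. \tag{9}$$

**The oracle.** For $\vartheta\in(0,1]$, let ${\rm prog}(u)$ be the last level on which $u$ has norm above $\vartheta$, or 0 if there is none. Let $\tilde u$ be $u$ with all later levels set to zero.

Define $\hat g_i$ by the formula for $\nabla F_i$, with $V$, $S_\pm$ and their gradients evaluated at $\tilde u$ in place of $u=U^\top x$. By Lemma 5(i), $\|\hat g_i-\nabla F_i\|\le C\lambda\vartheta\sqrt{\ell_*}$. The oracle returns

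$$\hat g_i+\frac\xi q(\nabla F_i-\hat g_i),\qquad\xi\sim{\rm Bernoulli}(q).$$

It is unbiased. Its variance is at most $\sigma^2$ for $\vartheta=\min\{1,\sigma\sqrt q/(C\lambda\sqrt{\ell_*})\}$.

### B.2 Upper bound on the progress of a local run

Write $u_{>\ell}$ for the part of $u$ beyond level $\ell$. For a small constant $c_1$, let $\vartheta'=c_1\vartheta$. Call $x$ *$\ell$-blind* if $\|(U^\top x)_{>\ell}\|\le\vartheta'\|x\|/(2\rho)$.

**Lemma 6 (Drift stops progress).** There is $m=O(\log(\rho/\vartheta))$ with the following property. In instance (a), run any number of steps along $-\hat g_i$, with step sizes in $[0,1/(C_2\lambda)]$, from a point $(x,s)$ with $x$ $\ell$-blind. Then every iterate with $\|x\|\le2\rho$ has ${\rm prog}(U^\top x)\le\ell+m$.

*Proof.* By symmetry, assume $\gamma_i>0$. While $s<2\lambda$, a step of size $\eta$ increases $s$ by at least $\eta\lambda^2$. Once $s\ge2\lambda$, its next value is a convex combination of $s$ and $4\gamma_i\lambda$, so it stays at least $2\lambda$.

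The run therefore has three consecutive phases, any of which may be empty: $s\le-2\lambda$, where $\tau=-1$; then $|s|<2\lambda$; then $s\ge2\lambda$, where $\tau=1$. The step sizes of the middle phase sum to at most $5/\lambda$.

Because $\nabla\chi$ is parallel to $x$, the update of $x$ has the form

$$x^+=(1-\eta\omega)x-\eta\chi(x)\,U\nabla W_\tau(\tilde u),\qquad\omega\in[\tfrac12,\tfrac32].$$

Outside the ball $\|x\|\le2\rho$, this only rescales $x$. The ball is invariant, since $\|\nabla W_\tau\|\le\rho$. Write $a_k=\|u_{>k}\|$. At the first iterate in the ball, $a_\ell\le\vartheta'$. We consider the phases from that iterate on.

*First phase.* Choose a barrier $\ell_1\in[\ell,\ell+5]$ for $W_{-1}$. While $a_{\ell_1}\le\vartheta$, both $\tilde u$ and $\nabla W_{-1}(\tilde u)$ are supported on levels $\le\ell_1$. So $a_{\ell_1}$ cannot grow, and it remains at most $\vartheta'$.

*Middle phase.* Compare $\nabla W_\tau$ at $\tilde u$ and at its restriction to levels $\le k$. Lemma 5(i) and (ii) give

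$$a_{k+1}^+\le a_{k+1}+C\eta\lambda\,a_k .$$

This is a propagation estimate of Lieb–Robinson type. Let $\Theta$ be the running sum of $C\eta\lambda$ in this phase, so that $\Theta\le5C$. Define

$$P_j(\Theta)=\vartheta'\sum_{i<j}\frac{\Theta^i}{i!}+2\rho\frac{\Theta^j}{j!}.$$

We have $P_0=2\rho$ and $P_{j+1}'=P_j$, and each $P_j$ is nondecreasing. Induction on the steps gives $a_{\ell_1+j}\le P_j(\Theta)$. For $c_1=e^{-5C}/2$ and some $j=O(\log(\rho/\vartheta))$, this is at most $\vartheta$.

*Last phase.* Repeat the first argument with the next barrier for $W_1$, and take $m=j+10$. ∎

### B.3 Proof of Theorem 2

Suppose $x$ is a function of the columns of $U$ on levels $\le\ell$ and of independent randomness. Given those columns, each remaining column is uniform on the unit sphere of their orthogonal complement. Hence the conditional expectation of $\|(U^\top x)_{>\ell}\|^2$ is at most $D\|x\|^2/(d-D)$. By Markov's inequality and a union bound, any prescribed number of such points are all blind at their respective levels with probability at least $19/20$, once $d$ is large.

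**Part (a).** Set $q=1/(20NK\ell_*)$ and $\ell_r=r(m+1)$. Suppose the number of rounds satisfies $T\le\ell_*/(20(m+1)\pi)$. With probability at least $19/20$, fewer than $\ell_*/(m+1)$ rounds have a participant. Condition on such a participation pattern and on the server's random seed. With probability at least $19/20$, every $\xi$ is zero.

Define a *virtual* execution in which the $r$-th nonempty round uses $\hat g_i$ with the columns beyond level $\ell_r$ replaced by zero. The starting points of that round depend only on the columns up to level $\ell_{r-1}$. The output does not depend on the last column. So, with probability at least $19/20$, all these points are blind at the corresponding levels.

On these events, the real and virtual executions agree, by induction on $r$. Indeed, by Lemma 6, each real iterate of round $r$ either lies outside the ball, where the oracle does not involve $U$, or has progress at most $\ell_r-1$. In the second case, Lemma 5(ii) shows that the real and virtual answers coincide.

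The output therefore has $\|x\|>\rho$ or $|z_J|<1$, and it fails by (8). The success probability, averaged over $U$, is at most $3/20$. Hence $\Omega(Jn/(m\pi))$ rounds are necessary.

**Part (b).** Set $q=1/(20NKT)$. In the virtual execution, let $\ell$ be the highest level used before the current round. Each participant's oracle uses only the columns up to that client's first barrier at or above $\ell$.

Every query then depends only on the columns up to its client's barrier. With probability at least $19/20$, all queries are blind at those levels, and the output is blind at the highest level used. A blind query in the ball has progress at most its barrier. If all $\xi$ vanish, the real and virtual executions thus agree.

During any stretch of rounds without client $N$, the level rises by at most 5, because the other clients share their barriers. A round with client $N$ adds at most 5 more. After $r$ participations of client $N$, we have $\ell\le10r+5$. By (8) and Markov's inequality, $\Omega(Jn/p_{\min})$ rounds are necessary.

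**Scaling.** Let $\Lambda'=\Lambda$ in (a), and $\Lambda'=\delta/2\le\Lambda$ in (b). For a small constant $c$, choose

$$\mu=c\min\{\Lambda',\sqrt{Q\epsilon}\},\qquad n=\max\Big\{n_0,\Big\lfloor c\big(\Lambda'/\sqrt{Q\epsilon}\big)^{1/2}\Big\rfloor\Big\},\qquad J=\Big\lfloor\frac{cB\mu}{\epsilon^2}\Big\rfloor .$$

Replace $F_i(w)$ by $\frac{\epsilon^2}{c_0^2\mu}F_i(c_0\mu w/\epsilon)$, having built the oracle with noise level $c_0\sigma/\epsilon$. The gradient threshold $c_0$ becomes $\epsilon$. By (9), (1) and $\Lambda'^2\le Q\sigma_g$:

- the Hessians are bounded by $C\lambda\mu\le\Lambda'\le L$, so in (b) their dissimilarity is at most $\delta$;
- the third derivatives are bounded by $C\mu^2/\epsilon\le Q$;
- the gradient dissimilarity is at most $C\lambda^2\epsilon\le\sigma_g$;
- the initial gap is at most $CJ\epsilon^2/\mu\le B$.

A step size of at most $1/L$ corresponds to one of at most $\mu/L\le1/(C_2\lambda)$ before scaling, as Lemma 6 requires.

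If $J\ge1$, then $Jn=\Omega(R(\Lambda'))$. In (a), condition (1) ensures $J\ge1$, and $m=O(\log(KZ(1+\epsilon/\sigma)))$. This proves (a).

In (b), $J=0$ implies $R(\delta)=O(1)$. It remains to prove the bound $\Omega(1/p_{\min})$. In dimension one, take $F_i=Lw^2/2$ for $i<N$, and $F_N=Lw^2/2\pm2N\epsilon w$ with a random sign. Both instances are admissible under (1), and their sets of $\epsilon$-stationary points are disjoint. They cannot be distinguished until client $N$ participates. The success probability is thus at most $1/2+p_{\min}T$, which forces $T\ge1/(6p_{\min})$. ∎
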